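# Dimension bounds for nonparametric data segmentation via filtered time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NP-MOJO procedure of McGonigle and Cho segments a $p$-variate time series by monitoring the law of a lagged pair, a vector of dimension $2p$, and assumes that each change is visible at a chosen lag. We study what is possible when the pair is replaced by any continuous function of the past with $K$ coordinates. For non-constant series with mixing coefficients of order $1/m$, one explicit scalar filter distinguishes all laws. However, with the kernels of NP-MOJO, no filter with $K<2p$ retains any power of the discrepancy at a positive lag, even when the range of dependence is bounded. Our main result shows that detecting every change of fixed size, uniformly in the range of dependence, is impossible for $K<2p$, while $K=2p+1$ suffices. Over all stationary laws, the largest fraction of total variation that a filter can be guaranteed to retain is exactly $(1-2p/K)_+$.

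## 1 Introduction

Nonparametric change point methods aim to detect changes whose type is not specified in advance. Most compare marginal distributions, through energy distances (Matteson and James, 2014), kernels (Arlot et al., 2019) or distribution functions (Padilla et al., 2021). Recent work on dependent data includes Ghoshal and Shao (2026), Boniece et al. (2026) and Cai et al. (2026); see Song (2026) for a review. Arbitrary changes between ergodic processes can be located by comparing blocks of all lengths (Khaleghi and Ryabko, 2016), which amounts to monitoring an infinite-dimensional feature.

McGonigle and Cho (2023) obtain sensitivity to serial dependence from a feature of fixed dimension. Their procedure, NP-MOJO, monitors the characteristic function of $(X_t,X_{t+\ell})\in\mathbb R^{2p}$. Its multi-lag version is consistent provided that each change is visible at one of the selected lags (their Assumption 5). No choice of lags guarantees this, because a pairwise independent series need not be independent (Janson, 1988).

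We ask whether a better feature removes this assumption, and how many coordinates it needs. We allow any continuous, time-invariant function of the past with values in $\mathbb R^K$, which we call a filter. The answer depends on the guarantee required.

- If the segments are non-constant and mix at rate $O(1/m)$, then $K=1$ makes every change visible (Theorem 1). Under functional dependence, spacing and signal conditions, this gives consistent segmentation without a set of lags (Theorem 2).
- To retain some power of the lag-$\ell$ discrepancy, $\ell\ge1$, with the kernels of NP-MOJO, $K=2p$ is necessary and sufficient (Theorem 3). In this sense the dimension of NP-MOJO is optimal.
- To detect all changes of fixed size uniformly in the range of dependence, $K\ge2p$ is necessary and $K=2p+1$ is sufficient. To retain a fixed fraction of total variation over all stationary laws, $2p+1$ is the exact threshold, and we find the optimal fraction for each $K$ (Theorem 4).

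The lower bounds in Theorem 4 are the main contribution. The matching construction adapts the proof by Kahane (1975) of the superposition theorem of Kolmogorov (1957). The closest lower bounds that we know of are those of Sternfeld (1983, 1985); see also Levin (1990). They show in particular that $2D+1$ scalar functions are needed to represent all continuous functions on a compactum of dimension $D\ge2$. Such results concern the separate marginals of the functions, whereas a kernel statistic sees their joint law. We therefore prove a bound for vector-valued maps, which also produces exactly indistinguishable measures. It rests on a Borsuk–Ulam inequality for fibre products, related to the squaring argument of Schick et al. (2011), and on an iterated doubling of point configurations.

## 2 Model and measure of discrepancy

As in McGonigle and Cho (2023), we observe
$$X_t=X^{(j)}_t=g^{(j)}(\varepsilon_t,\varepsilon_{t-1},\ldots),\qquad \theta_j<t\le\theta_{j+1},\quad 0\le j\le q,\tag{1}$$
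where $0=\theta_0<\cdots<\theta_{q+1}=n$ and the $\varepsilon_t$ are i.i.d. We take $X_t\in[0,1]^p$. Data in $\mathbb R^p$ can be brought to this form by the coordinatewise logistic map, which is injective and preserves the assumptions below.

Let $\Omega=([0,1]^p)^{\mathbb Z}$ carry the product topology and the shift $(Sx)_t=x_{t+1}$. Write $\mathcal S$ for the set of stationary laws on $\Omega$, and $\mu_j\in\mathcal S$ for the law of $\{X_t^{(j)}\}$. The image of a measure $\sigma$ under a map $f$ is $f_*\sigma$. The total variation norm is $\|\sigma\|$, and $\mathrm{TV}(\mu,\nu)=\|\mu-\nu\|/2$.

A *filter of dimension $K$* is a continuous map $Z:\Omega\to\mathbb R^K$ that depends only on $x_0,x_{-1},\ldots$. It is *regular* if, for some constant $C_Z$,
$$\|Z(x)-Z(y)\|\le C_Z\sum_{s\ge0}2^{-s}\|x_{-s}-y_{-s}\|.\tag{2}$$
The filters that we construct are regular. The lower bounds apply to all filters.

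Fix a continuous, almost everywhere positive probability density $\omega$ on $\mathbb R$ with $\omega(u)\le Ce^{-cu^2}$. In any dimension, put $w(u)=\prod_i\omega(u_i)$. The weights $w_1$ and $w_2$ of NP-MOJO both have this form. Define
$$d_Z(\mu,\nu)=\int_{\mathbb R^K}\left|\mathbb E_\mu e^{\imath\langle u,Z\rangle}-\mathbb E_\nu e^{\imath\langle u,Z\rangle}\right|^2w(u)\,du,$$
which vanishes if and only if $Z_*\mu=Z_*\nu$. For a finite set $\mathcal T\subset\mathbb N_0$, we write $d_{\mathcal T}$ when $Z=(x_{-s})_{s\in\mathcal T}$, and $d_{[m]}$ when $\mathcal T=\{0,\ldots,m-1\}$. The discrepancy of NP-MOJO at lag $\ell\ge1$ is $d_{\{0,\ell\}}$.

Let $\mathcal W\subset\mathcal S$ consist of the laws of series $X_t=g(\varepsilon_t,\ldots,\varepsilon_{t-b})$, for any finite $b$, such that $X_t$ has a density. We say that $Z$ *detects uniformly* if, for every $m$ and $c>0$,
$$\inf\{d_Z(\mu,\nu):\ \mu,\nu\in\mathcal W,\ d_{[m]}(\mu,\nu)\ge c\}>0.$$

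**Lemma 1.** The set $\mathcal W$ is weakly dense in $\mathcal S$. A filter detects uniformly if and only if $\mu\mapsto Z_*\mu$ is injective on $\mathcal S$.

**Example 1.** Let $\mathcal T$ contain $0$ and have $m$ elements. Put $b=\max\mathcal T$ and $\mathcal T'=\{b-s:s\in\mathcal T\}$. Let $\varphi:([0,1]^p)^m\to[-1,1]$ integrate to zero in each of its $m$ arguments. Take independent fair coins $B_t$, vectors $(V_{t,a})_{a\in\mathcal T'}$ with density $1+\varphi$, and uniform vectors $U_t\in[0,1]^p$.

Call $t$ marked if $B_t=1$ and $B_{t-1}=\cdots=B_{t-b}=0$. Marked times are more than $b$ apart. Set $X_{t+a}=V_{t,a}$ for marked $t$ and $a\in\mathcal T'$, and $X_s=U_s$ at all other times. Then $X_t$ is a function of $\varepsilon_s=(B_s,V_s,U_s)$, $t-2b\le s\le t$. Denote the law of this series by $\mu_\varphi\in\mathcal W$.

Every proper subfamily of $(V_{t,a})_a$ is uniform. Hence, given the coins, $(X_a)_{a\in\mathcal T'}$ is uniform unless $0$ is marked, and its density is $1+2^{-b-1}\varphi$. If $m\ge3$, the series is pairwise independent with uniform marginals. For $\varphi\neq0$, a change from $\mu_0$ to $\mu_\varphi$ then has zero discrepancy at every lag.

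## 3 Methodology

### 3.1 The filtered procedure

Given a regular filter, let $\widehat Z_t$ be its value at the past $(X_t,\ldots,X_1,0,0,\ldots)$. Write $\Phi(z)=e^{\imath\langle\cdot,z\rangle}\in L^2(w)$. The lag-zero NP-MOJO statistic of the filtered series, with bandwidth $G$ and weight $w$, is
$$T(k)=\Big\|\frac1G\sum_{t=k+1}^{k+G}\Phi(\widehat Z_t)-\frac1G\sum_{t=k-G+1}^{k}\Phi(\widehat Z_t)\Big\|^2,\qquad G\le k\le n-G.$$
We use the selection rule of Eichinger and Kirch (2018). Given $\eta\in(0,1)$ and a threshold $\zeta$, a point $k$ is an estimator if $T(k)>\zeta$ and $k$ is the smallest maximiser of $T$ within distance $\eta G$ of $k$. Denote the estimators by $\widehat\theta_1<\cdots<\widehat\theta_{\widehat q}$.

### 3.2 Theoretical properties

Let $\mathcal M\subset\mathcal S$ consist of the laws under which $x_0$ is not constant and the strong mixing coefficients satisfy $\alpha(m)=O(1/m)$. It contains $\mathcal W$. It also contains every continuous series with $\beta(m)=O(m^{-\gamma_2})$, $\gamma_2\ge1$, which is the mixing rate assumed by McGonigle and Cho (2023).

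**Theorem 1.** For every $p$ and $\delta\in(0,1)$, there is a regular filter $Z$ of dimension one such that
$$\mathrm{TV}(Z_*\mu,Z_*\nu)\ge1-\delta\qquad\text{for all distinct }\mu,\nu\in\mathcal M.$$
In particular, $d_Z(\mu,\nu)>0$ for all such pairs.

The filter, given in (3) below, records the occurrences of certain rare patterns in its ternary digits. For segmentation we also use the functional dependence condition of Wu (2005). Let $X^{(j)}_{0,\{-s\}}$ be $X^{(j)}_0$ with $\varepsilon_{-s}$ replaced by an independent copy.

**Assumption 1.** There are constants $C_X,C_F>0$ and $\gamma\in(0,1]$ such that $(\mathbb E\|X^{(j)}_0-X^{(j)}_{0,\{-s\}}\|^2)^{1/2}\le C_X\exp(-C_Fs^\gamma)$ for all $j$ and $s\ge0$.

**Theorem 2.** Let $Z$ be a regular filter and let Assumption 1 hold. Put $d^{(j)}=d_Z(\mu_{j-1},\mu_j)$ and $\lambda_n=(\log n)^{2+2/\gamma}$. Suppose that $\min_j(\theta_{j+1}-\theta_j)\ge2G$, that $G\zeta/\lambda_n\to\infty$, and that $d^{(j)}\ge2\zeta$ for $1\le j\le q$. Then, for some constant $c_0$,
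$$\mathsf P\Big(\widehat q=q,\ \max_{1\le j\le q}d^{(j)}|\widehat\theta_j-\theta_j|\le c_0\lambda_n\Big)\to1.$$

For instance, use the filter of Theorem 1 and let $\zeta\to0$. The condition $d^{(j)}\ge2\zeta$ then holds eventually whenever adjacent laws are distinct members of a fixed finite subset of $\mathcal M$. This covers the pairwise independent changes of Example 1. We have not optimised the power of $\log n$.

## 4 Lower bounds

### 4.1 Bounded range of dependence

Theorem 1 does not say how large $d_Z$ is. The next result shows that, with the fixed weight $w$, reducing the dimension always has a superpolynomial cost.

**Theorem 3.** Let $\mathcal T$, $m$ and $b$ be as in Example 1, and let $Z^1,\ldots,Z^L$ be filters, each of dimension at most $K<mp$. There are $c,C>0$ such that, for every large integer $r$, some pair $(\mu,\nu)=(\mu_\varphi,\mu_{-\varphi})$ satisfies
$$d_{\mathcal T}(\mu,\nu)\ge e^{-Cr\log r}\qquad\text{and}\qquad\max_{l\le L}d_{Z^l}(\mu,\nu)\le e^{-cr^{mp/K}\log r}.$$

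These series are $2b$-dependent and satisfy Assumption 1 with constants free of $r$. Thus no inequality $\max_ld_{Z^l}\ge c\,d_{\mathcal T}^A$ holds on this class, for any $A,c>0$. With $K=mp$, the filter $(x_{-s})_{s\in\mathcal T}$ gives $d_Z=d_{\mathcal T}$.

Taking $\mathcal T=\{0,\ell\}$ shows that the dimension $2p$ of NP-MOJO cannot be lowered. Taking $m$ large shows that no finite collection of filters retains a power of $d_{[m]}$ for every $m$. In particular, Theorem 1 is a statement about identifiability, and we do not propose its filter for numerical use.

### 4.2 Unbounded range of dependence

When the range of dependence is not bounded, a change of fixed size can be lost entirely.

**Theorem 4.**

(i) Let $Z$ be a filter of dimension $K\le2p-1$, and put $N=\lfloor K/(2p-K)\rfloor+1\le2p$. There are distinct $\mu,\nu\in\mathcal S$, each supported on finitely many $N$-periodic sequences, with $Z_*\mu=Z_*\nu$. Consequently, there are $c>0$ and pairs of laws in $\mathcal W$ along which $d_{[N]}\ge c$ and $d_Z\to0$.

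(ii) For every $K\ge1$,
$$\max_Z\ \inf_{\mu\ne\nu\in\mathcal S}\frac{\mathrm{TV}(Z_*\mu,Z_*\nu)}{\mathrm{TV}(\mu,\nu)}=\Big(1-\frac{2p}K\Big)_+,$$
where the maximum is over filters of dimension $K$ and is attained by a regular filter. In particular, some regular filter of dimension $2p+1$ detects uniformly.

The change missed in (i) is visible in a window of length at most $2p$, however long the memory of the filter. Since the two filtered laws coincide, no choice of kernel separates them. The bounds also apply to several filters of total dimension $K$, by stacking them.

*Remark 1.* Injectivity of the map from sample paths to filtered paths requires only $K=p$, as $Z=x_0$ shows. The factor two arises because only the law of a single output is observed. Heuristically, each output comes with $p$ free parameters, and cancelling two outputs against each other takes $K$ equations.

*Remark 2.* Part (ii) shows that at $K=2p$ no positive fraction of total variation can be guaranteed. We do not know whether a filter of this dimension can detect uniformly. The least dimension for uniform detection is therefore $2p$ or $2p+1$.

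## Appendix A: Proofs of main results

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Fix $\mu\in\mathcal S$ and an integer $r\ge2$. Take independent $B_t\sim\mathrm{Bernoulli}(1/r)$, paths $(Y_{t,a})_{a\in\mathbb Z}\sim\mu$ and uniform vectors $U_t$. Put
$$A_t=\min\{a\ge0:B_{t-a}=1\}\wedge r^2,\qquad X_t=(1-r^{-1})Y_{t-A_t,A_t}+r^{-1}U_t.$$
The law of $\{X_t\}$ belongs to $\mathcal W$. For fixed $m$, the event $\{B_2=\cdots=B_m=0,\ A_1\le r^2-m\}$ has probability tending to one as $r\to\infty$. On this event, given the coins, $(Y_{t-A_t,A_t})_{t=1}^m$ is a block of a single path with law $\mu$. This proves density.

The set $\mathcal S$ is weakly compact, and $d_Z$ and $d_{[m]}$ are weakly continuous. If $Z_*$ is injective, then $d_Z$ is positive on the compact set $\{d_{[m]}\ge c\}\subset\mathcal S^2$, and so bounded away from zero there. Conversely, suppose that $Z_*\mu=Z_*\nu$ with $\mu\ne\nu$. Then $d_{[m]}(\mu,\nu)>0$ for some $m$, and approximating both laws from $\mathcal W$ shows that $Z$ does not detect uniformly. ∎

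### A.2 Proof of Theorem 1

**Step 1: rare patterns.** Let $\mathcal B_m$ be the countable family of intersections of $[0,1]^{mp}$ with open boxes having rational endpoints. List the triples $(A_j,B_j,W_j)$, $j\ge1$, with $A_j,B_j\in\mathcal B_1$ disjoint and $W_j\in\mathcal B_{m_j}$, so that every such triple appears infinitely often. Put $L_j=\lceil2^{j+1}/\delta\rceil$ and $T_j=m_j+2^{L_j^2}$, and define the open set
$$U_j=\{x:\ (x_{1-m_j},\ldots,x_0)\in W_j,\ x_{-T_j}\in A_j,\ x_{-aT_j}\in B_j\text{ for }2\le a\le L_j\}.$$
Since $A_j\cap B_j=\emptyset$, the sets $S^{aT_j}U_j$, $0\le a<L_j$, are disjoint. Hence $\mu(U_j)\le1/L_j$ and $\sum_j\mu(U_j)\le\delta/2$ for every $\mu\in\mathcal S$.

**Step 2: the patterns determine the law.** For $\mu\in\mathcal M$, we have
$$|\mu(U_j)-\mu(W_j)\mu(A_j)\mu(B_j)^{L_j-1}|\le L_j\,\alpha(2^{L_j^2}),$$
where $\mu$ also denotes its marginals. The right side is $o(c^{L_j})$ for every $c>0$.

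Suppose that $\mu,\nu\in\mathcal M$ agree on all $U_j$. As $x_0$ is not constant, there are disjoint $A,B\in\mathcal B_1$ with $\mu(A)\mu(B)>0$. For any $W$, along the indices of the triple $(A,B,W)$,
$$\mu(W)\mu(A)=\lim_j\ \nu(W)\nu(A)\{\nu(B)/\mu(B)\}^{L_j-1}.$$
Taking $W$ to be the whole cube gives $\nu(B)=\mu(B)$ and $\nu(A)=\mu(A)$. It follows that $\nu(W)=\mu(W)$ for all $W$, so $\mu=\nu$.

**Step 3: the filter.** Regard $U_j$ as a set in the coordinates $x_{-s}$, $0\le s\le L_jT_j$. Let $f_j$ be the Euclidean distance to its complement in the cube, so that $U_j=\{f_j>0\}$. Put $\chi(u)=\min\{1,(u-1)_+\}$. Choose distinct integers $e_{ij}\ge3i+j+L_jT_j$ for $i,j\ge1$, and set
$$b_{ij}(x)=\chi\{2^if_j(S^{-i}x)\},\qquad Z(x)=\sum_{i,j\ge1}3^{-e_{ij}}b_{ij}(x).\tag{3}$$
The function $b_{ij}$ is $2^i$-Lipschitz and involves only lags $s\le i+L_jT_j$. For such $s$, we have $2^i3^{-e_{ij}}\le2^{-i-j-s}$. Thus (2) holds with $C_Z=1$.

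**Step 4: separation.** We have $b_{ij}\notin\{0,1\}$ only if $f_j(S^{-i}x)\in(2^{-i},2^{1-i})$. These intervals are disjoint, so stationarity gives $\sum_i\mu(b_{ij}\notin\{0,1\})\le\mu(U_j)$. By Step 1, all the $b_{ij}$ lie in $\{0,1\}$ with probability at least $1-\delta/2$.

For $i\ge i_0$, the value $b_{ij}(x)$ lies between the indicators of $\{f_j\ge2^{1-i_0}\}$ and $\{f_j>0\}$, evaluated at $S^{-i}x$. Every $\mu\in\mathcal M$ is ergodic. Applying Birkhoff's theorem and letting $i_0\to\infty$ gives $I^{-1}\sum_{i\le I}b_{ij}\to\mu(U_j)$ almost surely.

Let $E_\mu$ be the set of numbers $\sum3^{-e_{ij}}a_{ij}$ with $a_{ij}\in\{0,1\}$ and $I^{-1}\sum_{i\le I}a_{ij}\to\mu(U_j)$ for every $j$. The map from $0$–$1$ arrays to numbers is a homeomorphism onto its image. Hence the sets $E_\mu$ are Borel and, by Step 2, disjoint. Since $\mu(Z\in E_\mu)\ge1-\delta/2$ for each $\mu\in\mathcal M$, the theorem follows. ∎

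### A.3 Proof of Theorem 2

**Step 1: concentration.** Put $Z_t^{(j)}=Z(S^tX^{(j)})$ and $m_j=\mathbb E\Phi(Z^{(j)}_0)$. The map $\Phi$ is Lipschitz, because $w$ has a finite second moment, and $\|\Phi\|=1$. By (2) and Assumption 1, replacing $\varepsilon_{t-s}$ changes $\Phi(Z_t^{(j)})$ by at most $Ce^{-cs^\gamma}$ in $L^2$. By boundedness, the change in $L^\kappa$, $\kappa\ge2$, is at most $Ce^{-2cs^\gamma/\kappa}$.

The same bound holds for
$$\mathbb E\{\Phi(Z_t^{(j)})\mid\mathcal F_{t-s}\}-\mathbb E\{\Phi(Z_t^{(j)})\mid\mathcal F_{t-s-1}\},\qquad\mathcal F_t=\sigma(\varepsilon_u:u\le t).$$
For fixed $s$, these are martingale differences in $t$. We apply the square function inequality in Hilbert space, whose constant is $\kappa-1$ (Burkholder, 1988), and sum over $s$. For any interval $I$, this gives
$$\Big\|\sum_{t\in I}\{\Phi(Z^{(j)}_t)-m_j\}\Big\|_{L^\kappa}\le C\kappa^{1+1/\gamma}|I|^{1/2}.$$

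For $t$ in segment $j$, put $\xi_t=\Phi(\widehat Z_t)-m_j$. By (2), $\|\widehat Z_t-Z^{(j)}_t\|\le C2^{-(t-\theta_j)}$, which is summable in $t$. An interval of length at most $G$ meets at most two segments. Markov's inequality with $\kappa=\log n$ and a union bound show that, with probability at least $1-1/n$,
$$\Big\|\sum_{t\in I}\xi_t\Big\|\le C(\lambda_n|I|)^{1/2}\quad\text{for all intervals with }|I|\le G.$$

We work on this event. Write $T(k)=\|F(k)+R(k)\|^2$, where $F(k)=\sum_j(1-|k-\theta_j|/G)_+(m_j-m_{j-1})$. At most one term of this sum is nonzero, and $\|m_j-m_{j-1}\|^2=d^{(j)}$. For $r=|k-k'|\le G$,
$$\|R(k)\|\le e_n:=C(\lambda_n/G)^{1/2}=o(\zeta^{1/2}),\qquad\|R(k)-R(k')\|\le C(\lambda_nr)^{1/2}/G.$$

**Step 2: the number of estimators.** Let $n$ be large. An estimator $k$ has $T(k)>\zeta>e_n^2$, so $|k-\theta_j|<G$ for some $j$. Write $d=d^{(j)}$. Moving $r'=\min(|k-\theta_j|,\lfloor\eta G\rfloor)$ steps towards $\theta_j$ increases $\|F\|$ by $r'd^{1/2}/G$ and does not increase $T$. Hence $r'\le2e_nG/d^{1/2}=o(G)$, so $|k-\theta_j|=o(G)$, uniformly in $j$. The selection rule then allows at most one estimator for each $j$.

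Conversely, consider the smallest maximiser of $T$ on $|k-\theta_j|\le G$. It lies within $2e_nG/d^{1/2}=o(G)$ of $\theta_j$, and its value is at least $(d^{1/2}-e_n)^2>\zeta$. It is therefore an estimator, and $\widehat q=q$.

**Step 3: localisation.** Put $r=|\widehat\theta_j-\theta_j|$. Factorising the difference of squares gives
$$0\le T(\widehat\theta_j)-T(\theta_j)\le-\frac rG(d-2e_nd^{1/2})+\frac{C(\lambda_nr)^{1/2}}G(2d^{1/2}+2e_n).$$
As $e_n\le d^{1/2}/4$, we obtain $rd\le c_0\lambda_n$. ∎

### A.4 Proof of Theorem 3

Put $D=mp$. Let $\mathcal V_r$ be spanned by the products of $D$ Legendre polynomials on $[0,1]$, each of degree between $1$ and $r$. This space has dimension $r^D$, and every $\varphi\in\mathcal V_r$ with $\|\varphi\|_\infty=1$ is admissible in Example 1.

**Step 1: the filtered discrepancies.** We use the Borsuk–Ulam theorem as in the theory of nonlinear widths (DeVore et al., 1989). The finite-dimensional densities of $\mu_\varphi$ are continuous in $\varphi$, so all moments of $Z^l$ are too.

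Let $R=\lfloor(r^D/L)^{1/K}\rfloor-1$. The $L$ filters have in total at most $LR^K\le r^D-1$ moments of degree below $R$. Hence, for some $\varphi\in\mathcal V_r$ with $\|\varphi\|_\infty=1$, all these moments agree under $\mu_\varphi$ and $\mu_{-\varphi}$. Taylor's theorem and the Gaussian tail of $\omega$ give
$$d_{Z^l}(\mu_\varphi,\mu_{-\varphi})\le\frac{4\sup\|Z^l\|^{2R}}{(R!)^2}\int\|u\|^{2R}w(u)\,du\le(C/R)^R.$$
This is the second bound.

**Step 2: the unfiltered discrepancy.** By Example 1, $d_{\mathcal T}=4^{-b}\int|\widehat\varphi|^2w$, where $\widehat\varphi(u)=\int e^{\imath\langle u,x\rangle}\varphi(x)\,dx$. We use a standard consequence of the Legendre expansion. On a fixed cube $Q$, any polynomial $P$ of degree at most $J$, $J\geq1$, satisfies
$$\text{the sum of the moduli of the coefficients of }P\ \le\ C^J\|P\|_{L^2(Q)}.\tag{4}$$
Applied to $\varphi$, this shows that $\int\varphi^2\ge C^{-r}$ and that the moduli of the coefficients of $\varphi$ sum to at most $C^r$.

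Choose $u_0$ with $\sum_i|u_{0i}|\le1$, and a cube $Q_0$ centred at zero such that $w\ge c$ on $u_0+Q_0$. Then $|\int\varphi^2e^{\imath\langle u_0,x\rangle}dx|\ge\cos(1)\int\varphi^2$. Expanding one factor $\varphi$ into monomials, we find a multi-index $a$ with $|a|\le Dr$ and $|\partial^a\widehat\varphi(u_0)|\ge C^{-r}$.

Now apply (4) on $Q_0$ to the Taylor polynomial of degree $2Dr$ of $\widehat\varphi(u_0+\cdot)$. Its remainder is at most $C^r/(2Dr)!$, so
$$\frac{C^{-r}}{(Dr)!}\le C^r\Big\{d_{\mathcal T}^{1/2}+\frac1{(2Dr)!}\Big\}.$$
Since $(2Dr)!\ge\{(Dr)!\}^2$, the last term can be absorbed for large $r$. This gives the first bound. ∎

### A.5 Proof of Theorem 4

**Step 1: periodic laws.** Fix a filter $Z$ and integers $1\le M\le N$ with $(M+1)K<2Np$. Let $Q=[0,1/3]^p\times[2/3,1]^{(N-1)p}$. For $z\in Q$, let $\iota(z)$ be the $N$-periodic sequence with $(x_1,\ldots,x_N)=z$. The sequences $S^t\iota(z)$ are distinct for distinct pairs $(t,z)\in\{1,\ldots,N\}\times Q$.

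Apply Lemma B.2 to $f_t=Z\circ S^t\circ\iota$, $1\le t\le M$. It gives a nonzero finitely supported measure $\sigma=\sigma^+-\sigma^-$ with $(f_t)_*\sigma^+=(f_t)_*\sigma^-$ for these $t$. The two parts have equal mass, which we normalise to one. The laws
$$\mu=\frac1N\sum_{t=1}^N(S^t\iota)_*\sigma^+,\qquad\nu=\frac1N\sum_{t=1}^N(S^t\iota)_*\sigma^-$$
are stationary and satisfy
$$\mathrm{TV}(\mu,\nu)=1,\qquad\mathrm{TV}(Z_*\mu,Z_*\nu)\le1-M/N.\tag{5}$$

**Step 2: part (i).** The stated $N$ satisfies $N(2p-K)>K$, so we may take $M=N$ in (5). Distinct laws on $N$-periodic sequences differ on a window of length $N$, so $d_{[N]}(\mu,\nu)>0$. The last assertion follows from the density of $\mathcal W$.

**Step 3: part (ii).** For $K<2p$, the infimum is zero by (i). For $K\ge2p$, take $M=\lceil2Np/K\rceil-2$ in (5) and let $N\to\infty$. This bounds the infimum by $1-2p/K$. For $K>2p$, the filter of Lemma B.3 attains the bound, since $\|Z_*\sigma\|\ge\max_i\|(Z_i)_*\sigma\|$. It detects uniformly by Lemma 1. ∎

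## Appendix B: Supporting lemmas

### B.1 For the lower bounds in Theorem 4

All cohomology is Čech cohomology with coefficients in $\mathbb F_2$. For a nonempty compact metric space $Y$, let $\dim Y$ be the supremum of the $a$ such that $H^a(Y,A)\ne0$ for some closed $A\subset Y$. We use the following standard facts.

- **(D1)** A cube in $\mathbb R^D$ has dimension $D$, and passing to a closed subset does not increase dimension.
- **(D2)** If $Y$ is a countable union of compact sets $Y_i$, then $\dim Y=\sup_i\dim Y_i$.
- **(D3)** For a continuous map $g:Y\to Y'$ of compact metric spaces, $\dim Y\le\dim Y'+\sup_y\dim g^{-1}(y)$.

For (D1) and (D2), see Dranishnikov (2001, Corollary 1.2, Example 1.3 and Theorem 1.5). Fact (D3) is the Hurewicz inequality over a field, a consequence of the Leray spectral sequence (Bredon, 1997, Chapter IV).

We also use Steenrod's external square (Steenrod and Epstein, 1962, Chapter VII). For a compact pair $(Y,A)$, let
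$$E=(\mathbb S^m\times Y\times Y)/\{(s,x,y)\sim(-s,y,x)\},$$
and let $\partial\subset E$ be the part where $x\in A$ or $y\in A$. Let $v\in H^1(E)$ be the class of this double cover.

- **(S)** For finite polyhedral pairs, each $u\in H^a(Y,A)$ has an external square $\xi(u)\in H^{2a}(E,\partial)$, natural in $(Y,A)$. If $u\ne0$, then $\xi(u)\smile v^m\ne0$.

For the last assertion, take a cycle $z$ with $\langle u,z\rangle=1$ and let $e_m$ be a hemisphere of $\mathbb S^m$. The class $\xi(u)\smile v^m$ takes the value $\langle u,z\rangle^2=1$ on the cycle $e_m\otimes z\otimes z$.

**Lemma B.1.** Let $Y$ be a nonempty compact subset of a Euclidean space, and let $f:Y\to\mathbb R^m$ be continuous, $m\ge1$. Then $P=\{(x,y)\in Y^2:f(x)=f(y)\}$ satisfies $\dim P\ge2\dim Y-m$.

*Proof.* Put $a=\dim Y$ and choose a nonzero $u\in H^a(Y,A)$. Write $(Y,A)$ as a decreasing intersection of finite polyhedral pairs. By continuity of Čech cohomology, $u$ comes from compatible nonzero classes on all sufficiently late pairs. By (S) and continuity again, there is $\xi\in H^{2a}(E,\partial)$ with $\xi\smile v^m\ne0$.

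Let $E_P\subset E$ be the image of $\mathbb S^m\times P$. It maps to $\mathbb{RP}^m$ with fibres homeomorphic to $P$. Suppose that $\dim P<2a-m$. Then $\dim E_P<2a$ by (D3), so $H^{2a}(E_P,E_P\cap\partial)=0$. By exactness and excision, $\xi$ comes from
$$H^{2a}(E,E_P\cup\partial)=H_c^{2a}(O),\qquad O=E\setminus(E_P\cup\partial).$$

Over $O$, the vector $f(x)-f(y)$ is nonzero and changes sign under the involution. The double cover of $O$ is therefore pulled back from $\mathbb{RP}^{m-1}$, and $v^m$ vanishes on $O$. Extension by zero commutes with multiplication by $v^m$. Hence $\xi\smile v^m=0$, a contradiction. ∎

**Lemma B.2.** Let $Q\subset\mathbb R^D$ be a cube, and let $f_1,\ldots,f_M:Q\to\mathbb R^K$ be continuous. If $(M+1)K<2D$, there is a nonzero finitely supported signed measure $\sigma$ on $Q$ with $(f_t)_*\sigma=0$ for all $t\le M$.

*Proof.* A *family of order $j$ and size $L\geq1$* consists of pairwise disjoint compact sets $B_1,\ldots,B_L\subset Q$, signs $c_i\in\{\pm1\}$ and a nonempty compact set $Y\subset\prod_iB_i$, subject to the following condition. With $\sigma_x=\sum_ic_i\delta_{x_i}$, the measure $(f_t)_*\sigma_x$ does not depend on $x\in Y$, for each $t\le j$.

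Put $\rho_j=D-jK/2$. We show by induction on $j\le M$ that some family of order $j$ has $\dim Y\ge\rho_jL$. This proves the lemma. Indeed $\rho_M>0$, so the final family contains points $x\ne y$, and $\sigma=\sigma_x-\sigma_y$ is nonzero because the $B_i$ are disjoint.

For $j=0$, take $L=1$ and $Y=Q$. Now let $j<M$ and $\rho=\rho_j$. The hypothesis gives $\rho>K$.

**Step 1: a minimal family.** Among families of order $j$ with $\dim Y\ge\rho L$, choose one with $L$ minimal. For nonempty $I\subset\{1,\ldots,L\}$, fix the coordinates $x_I$. If $I$ is a proper subset, each resulting nonempty slice of $Y$ is a family of order $j$ and size $L-|I|$. Otherwise the slice is a point. In both cases, by minimality,
$$\dim(\text{slice})\le\rho(L-|I|).\tag{6}$$

**Step 2: doubling.** Let
$$P=\{(x,y)\in Y^2:\ f_{j+1}(x_i)=f_{j+1}(y_i)\text{ for all }i\le L\}.$$
By Lemma B.1 and $\rho>K$,
$$\dim P\ge2\dim Y-KL>\dim Y.\tag{7}$$

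For nonempty $I$, and a pair of disjoint closed rational boxes $E_i,E_i'$ for each $i\in I$, consider the compact set
$$P'=\{(x,y)\in P:\ x_i=y_i\text{ for }i\notin I,\ x_i\in E_i\text{ and }y_i\in E_i'\text{ for }i\in I\}.$$
These countably many sets cover $P$ outside the diagonal, and the diagonal has dimension $\dim Y$. By (D2) and (7), one of them satisfies $\dim P'\ge(2\rho-K)L$.

**Step 3: deleting the cancelled points.** Let $Y'$ be the image of this $P'$ under $(x,y)\mapsto(x_I,y_I)$. Its coordinates lie in the disjoint compact sets $B_i\cap E_i$ and $B_i\cap E_i'$, to which we give the signs $c_i$ and $-c_i$.

The associated measures are $\sigma_x-\sigma_y$. Their images under $f_1,\ldots,f_j$ vanish because $Y$ has order $j$, and their images under $f_{j+1}$ vanish by the definition of $P$. Thus $Y'$ is a family of order $j+1$ and size $2|I|$.

Each fibre of $P'\to Y'$ embeds in a slice of $Y$. By (D3), (6) and $\rho>K$,
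$$\dim Y'\ge(2\rho-K)L-\rho(L-|I|)=(\rho-K)L+\rho|I|\ge(2\rho-K)|I|=\rho_{j+1}\cdot2|I|.$$
This completes the induction. ∎

### B.2 For attainment in Theorem 4

The Baire category argument and the reparametrisation below follow Kahane (1975). Stationarity is used in (8), which makes the loss independent of the number of lags.

**Lemma B.3.** For $K>2p$, there is a regular filter $Z=(Z_1,\ldots,Z_K)$ such that every finite shift-invariant signed measure $\sigma$ on $\Omega$ satisfies
$$\sum_{i=1}^K\|(Z_i)_*\sigma\|\ge(K-2p)\|\sigma\|.$$

*Proof.* Let $\Psi$ be the set of arrays $(\psi_{isr})$, $i\le K$, $s\ge0$, $r\le p$, of continuous nondecreasing maps $[0,1]\to[0,1]$. With the product of the uniform topologies, $\Psi$ is completely metrisable. Each array defines a filter
$$Z_i(x)=\sum_{s\ge0}\sum_{r\le p}4^{-s}\psi_{isr}(x_{-s,r}),$$
which depends continuously on the array in the uniform norm.

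**Step 1: grids.** Given integers $H\ge m\ge1$, number the pairs $(i,s)$ with $s<m$ by $a=1,\ldots,Km$, and put
$$\Gamma_{is}=\bigcup_{l=0}^{H-1}\frac1H\Big(l+\frac a{Km+2},\ l+\frac{a+1}{Km+2}\Big).$$
These sets are disjoint. Each $[0,1]\setminus\Gamma_{is}$ consists of finitely many closed intervals of length at most $1/H$. A *box of type $i$* is the subset of $\Omega$ obtained by prescribing one such interval for each $x_{-s,r}$ with $s<m$ and $r\le p$.

Let $\Lambda_i$ be the complement of the union of the boxes of type $i$. The measure $|\sigma|$ is shift-invariant, so
$$\sum_i|\sigma|(\Lambda_i)\le\sum_r\sum_{i,s}|\sigma|(x_{0,r}\in\Gamma_{is})\le p\|\sigma\|.\tag{8}$$

**Step 2: a generic array.** Let $\Psi_{m_0}$ consist of the arrays for which, for some $H\ge m\ge m_0$, each $Z_i$ maps distinct boxes of type $i$ to disjoint sets. These images are compact, so $\Psi_{m_0}$ is open.

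It is also dense. Given an array, take $m$ and then $H$ large, and set $\psi_{isr}=0$ for $s\ge m$. For $s<m$, replace $\psi_{isr}$ by a nearby function that is linear on each component of $\Gamma_{is}$ and constant on each remaining interval, with strictly increasing values in $(0,1)$. Then $Z_i$ is constant on each box of type $i$. Its values on distinct boxes differ once the constants avoid finitely many hyperplanes. By Baire's theorem, we may fix an array in $\bigcap_{m_0}\Psi_{m_0}$.

**Step 3: the inequality.** Given $\delta>0$, choose a continuous function $g$ of finitely many coordinates with $|g|\le1$ and $\int g\,d\sigma\ge\|\sigma\|-\delta$. By shift invariance, we may assume that these coordinates have non-positive time indices. Choose a grid as in Step 2 such that $g$ oscillates by at most $\delta$ on each box.

For each box $B$ of type $i$, let $h_i$ be equal on $Z_i(B)$ to one value of $g$ on $B$, and set $h_i=0$ elsewhere. Then $|h_i\circ Z_i-g|$ is at most $\delta$ off $\Lambda_i$ and at most $2$ on $\Lambda_i$. Hence
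$$\|(Z_i)_*\sigma\|\ge\int h_i\circ Z_i\,d\sigma\ge\|\sigma\|-\delta-\delta\|\sigma\|-2|\sigma|(\Lambda_i).$$
Summing over $i$, using (8) and letting $\delta\to0$ proves the inequality.

**Step 4: regularity.** Rescale the strictly increasing function $u\mapsto u+\sum_{i,s}2^{-s}\psi_{isr}(u)$ affinely to a homeomorphism $\tau_r$ of $[0,1]$. Its total increase before rescaling is at most $2K+1$. Therefore $4^{-s}\psi_{isr}\circ\tau_r^{-1}$ has Lipschitz constant at most $(2K+1)2^{-s}$.

Applying $\tau_r$ to coordinate $r$ at every time defines a homeomorphism $\tau$ of $\Omega$ that commutes with $S$. The filter $Z\circ\tau^{-1}$ thus satisfies both the inequality and (2). ∎
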